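\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Control of Diffusion Processes by Time-Independent Coefficients: Existence, Reachable Laws and Financial Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which laws a diffusion in $\R^d$ can reach at a deterministic time $T$ when its coefficients are controlled but may not depend on time. Let $L$ be a smooth elliptic generator, $\mu$ any initial law and $\nu$ a smooth positive density. Suppose that $L^*\gamma=\nu-\mu$ has a strictly positive solution, which is necessary, and that this solution satisfies a cut-off condition at infinity. We prove that for some smooth positive function $\theta$ the diffusion generated by $\theta L$ carries $\mu$ exactly to $\nu$ at time $T$. A time-homogeneous version of Strassen's theorem follows. If $\mu$ consists of finitely many atoms and a smooth compactly supported density, and $\nu$ has a first moment, then a martingale $dX=\sigma(X)\,dW$ with smooth nondegenerate $\sigma$ joins $\mu$ to $\nu$ if and only if they are in strict convex order. For scalar $\sigma$, $d\ge3$ and arbitrary $\mu$, the criterion is a strict inequality between Newtonian potentials. We also obtain a time-homogeneous mimicking theorem at a fixed maturity for smooth, uniformly elliptic models with a smooth initial density. The coefficients we construct may grow or degenerate at infinity.
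\end{abstract}

\paragraph{MSC:} 35Q84; 60G44; 60J60; 91G80; 93B05; 93E20

\section{Introduction}

An action on the diffusivity of a medium often has to be chosen once and then left in place. This is the case for a distribution of resources that governs the dispersal of a population, or for a volatility that depends only on the current prices. Ani\c{t}a and Di Persio \cite{AD1,AD2} study such controls over a finite horizon. They prove that optimal controls exist and satisfy a maximum principle. Behind their model lies a question of controllability: where can a control that does not depend on time take the population?

Let $d\ge1$, $T\in(0,+\infty)$ and, with the summation convention,
$$Lf=b\cdot\nabla f+\tfrac12q_{ij}\partial_{ij}f,\qquad L^*\rho=-\nabla\cdot(b\rho)+\tfrac12\partial_{ij}(q_{ij}\rho).$$
Given an initial law $\mu$ and a target $\nu$, we consider the problem
$$\text{Find }\ \theta\in{\cal U}=C^\infty(\R^d;(0,+\infty))\ \text{ such that }\ \rho^\theta(T)=\nu,\leqno{\bf(P)}$$
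where $\rho^\theta$ solves the Fokker--Planck equation
$$\frac{\partial\rho}{\partial t}=L^*(\theta\rho)\quad\text{in }(0,T)\times\R^d,\qquad\rho(0)=\mu .$$
The solution we mean is the law of the process
\begin{equation}\label{SDE}
dX_t=(\theta b)(X_t)\,dt+(\theta q)^{1/2}(X_t)\,dW_t,\qquad X_0\sim\mu .
\end{equation}
When $b=0$, the control acts on the diffusion coefficient alone.

\medskip\noindent
{\bf Definition.} A control $\theta\in{\cal U}$ \emph{solves} $(P)$ if the solution of \eqref{SDE} does not explode on $[0,T]$ and $X_T$ has law $\nu$. Its \emph{occupation density} $\gamma^\theta$ is defined by
$$\int f\gamma^\theta\,dx=\E\int_0^Tf(X_t)\theta(X_t)\,dt,\qquad f\ge0 .$$

Let $B_R$ be the open ball of radius $R$ centred at $0$. Our hypotheses are as follows.
\begin{itemize}
\item[\bf(H1)] $b$ and $q$ are of class $C^\infty$, and $q(x)$ is symmetric and positive definite for every $x$.
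\item[\bf(H2)] $\mu$ is a Borel probability measure, and $\nu$ is a strictly positive probability density of class $C^\infty$.
\item[\bf(H3)] $\gamma\in L^1_{loc}(\R^d)$ has a positive lower bound on each ball, and $L^*\gamma=\nu-\mu$ in the sense of distributions.
\item[\bf(H4)] There are $\chi_j\in C_c^\infty(\R^d;[0,1])$ with $\chi_j=1$ on $B_j$ and $\int|L\chi_j|\gamma\,dx\to0$.
\end{itemize}

\noindent
{\bf Remark.} The existence of $\gamma$ as in (H3) is necessary. Indeed, if $\theta$ solves $(P)$, then $\gamma^\theta$ satisfies (H3), by It\^o's formula and the positivity of the transition density. Hypothesis (H4) only concerns the behaviour at infinity. With $\chi_j=\chi_1(\cdot/j)$ it holds whenever
$$\int\Big(\frac{|q|}{1+|x|^2}+\frac{|b|}{1+|x|}\Big)\gamma\,dx<+\infty .$$

Our main result, Theorem \ref{main}, is that (H1)--(H4) are sufficient for every $T$, and that one can have $\gamma^\theta=\gamma$. The nonlinear problem $(P)$ thus reduces to a linear stationary equation.

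We use this to determine which smooth positive densities can be reached without drift. For a matrix-valued coefficient and a martingale $X$, the criterion is strict convex order (Theorem \ref{convex}). Here $\nu$ has a first moment, and $\mu$ is a sum of finitely many atoms and a $C_c^\infty$ density. In particular, \emph{every smooth, positive, centred density on $\R^d$ is the law at time $1$ of a martingale $dX=\sigma(X)\,dW$, $X_0=0$, with $\sigma$ smooth and nondegenerate}. For a scalar coefficient, $d\ge3$ and any $\mu$, the criterion is that the potential of $\mu$ exceeds that of $\nu$ everywhere (Theorem \ref{scalar}).

\medskip
Much is known when dependence on time is allowed. Strassen \cite{St} showed that two laws are joined by a martingale exactly when they are in convex order, and Rost \cite{Ro} described the laws obtained by stopping a Markov process. Bass martingales provide time-inhomogeneous martingale diffusions with given end laws in $\R^d$ \cite{BBST}. Gy\"ongy \cite{Gy} reproduced the marginals of an It\^o process by a time-inhomogeneous diffusion. For controllability of Fokker--Planck equations by time-dependent drifts, see \cite{DL}.

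Time-independent coefficients are also well understood when the horizon is an independent exponential time; see Krylov \cite{Kr} and Cox, Hobson and Ob\l\'oj \cite{CHO}. In that case the control is explicit, being a multiple of $\gamma/\nu$. We use this observation in Lemma \ref{approx}.

For a deterministic horizon, the closest results are those of Monroe \cite{Mo}, of Ekstr\"om, Hobson, Janson and Tysk \cite{EHJT}, and of Noble \cite{No}. In \cite{EHJT} every law on the line with a finite mean is obtained from a generalized martingale diffusion started at a point. These works allow more singular targets than we do. However, they are one-dimensional, they start from a point, and they produce a speed measure rather than a smooth coefficient. The limit procedure of \cite{EHJT} rests on the continuity of Brownian local time, which has no counterpart for $d\ge2$. We know of no earlier solution of $(P)$ in several dimensions. The analogous question for autonomous flows without noise is treated in \cite{DF}.

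As in dimension one, we begin with a topological argument. The new part is a pair of local bounds on the unknown coefficient, obtained without any a priori ellipticity. Their proof uses classical devices of Khas'minskii \cite{Kh}, of Nash \cite{Na,FS} and of De Giorgi. Standard elliptic and parabolic estimates are taken from \cite{Li,Pi}.

\medskip
Section 2 solves $(P)$. Section 3 describes the reachable laws. Section 4 contains the mimicking theorem and its financial meaning, and Section 5 returns to controls with nonlocal action.

\section{Existence of an exact control}

We assume (H1)--(H4) throughout this section. The unknown will be $m=1/\theta$.

Fix a smooth $\pi>0$ with $L^*\pi=0$ in $\R^d$. It is obtained by solving this equation in $B_k$ with boundary value $1$, normalizing at the origin and using Harnack's inequality (see \cite[Ch.~4]{Pi}). Put
$$d\lambda=\pi\,dx,\qquad a=q/2,\qquad n=\nu/\pi,\qquad g=\gamma/\pi .$$
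In this section a function $f$ is identified with the measure $f\,d\lambda$. In particular, $m(F)=\int_Fm\,d\lambda$. If $\hat L$ is the adjoint of $L$ with respect to $\lambda$, then
$$L=L_0+\beta\cdot\nabla,\qquad\hat L=L_0-\beta\cdot\nabla,\qquad L_0f=\pi^{-1}\nabla\cdot(\pi a\nabla f),$$
where $\beta$ is smooth and $\nabla\cdot(\pi\beta)=0$. Moreover, $\hat Lg=n-\mu$. We write ${\cal E}(f)=\int a\nabla f\cdot\nabla f\,d\lambda$, and $\|\cdot\|_m$ for the norm of $L^2(m\,d\lambda)$.

Let $Y$ and $\hat Y$ be the diffusions generated by $L$ and $\hat L$, with $Y_0\sim\mu$. For a ball $D$, let $G_D=(-L)^{-1}$ and $\hat G_D=(-\hat L)^{-1}$, with Dirichlet conditions. Given a positive $m\in C(\overline D)$, define
$$A_s=\int_0^sm(Y_{s'})\,ds',\qquad\Gamma=A^{-1},\qquad X_t=Y_{\Gamma_t},$$
and kill $X$ when it leaves $D$. Its generator is $m^{-1}L$. Define $\hat A$ and $\hat X$ from $\hat Y$ in the same way.

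The semigroups $P^D_t$ and $\hat P^D_t$ of these killed processes are adjoint in $L^2(m\,d\lambda)$. The kernel $p_t(x,y)$ of $P^D_t$ with respect to $m\,d\lambda$ is continuous and positive, and $\int_0^\infty p_t\,dt$ is the kernel of $G_D$ with respect to $\lambda$. For every $t_0>0$,
\begin{equation}\label{nash}
p_t(x,y)\le C\qquad(t\ge t_0),
\end{equation}
where $C$ depends on $m$ only through an upper bound for $m$. This is Nash's argument \cite{Na}. It applies because both semigroups contract $L^1(m\,d\lambda)$, their orbits satisfy $\frac d{dt}\|f\|_m^2=-2{\cal E}(f)$, and Sobolev's inequality bounds $\|f\|^2_{L^p(m\,d\lambda)}$ by $C{\cal E}(f)$ for some $p>2$.

Finally, set
$$h_t(y)=\int_Dp_t(x,y)\,\mu(dx),\quad r=mh_T,\quad w_t=\int_t^Th_s\,ds,\quad H=\int_0^Th_s\,ds .$$
Subscripts denote time. The law of the killed process at time $t$ is $mh_t$, and for $0<t\le T$ we have in $D$
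\begin{equation}\label{eqs}
m\,\partial_th=\hat Lh,\qquad\hat Lw_t=r-mh_t=r+m\,\partial_tw,\qquad H=\hat G_D(\mu-r).
\end{equation}
Our aim is to achieve $r=n$ and $H=g$.

\begin{lemma}\label{pot}
Let $B,B'$ be balls with $\overline B\subset B'$ and $\overline{B'}\subset D$. Assume that $H\ge c_0>0$ and $r\le C_0$ a.e.\ in $B'$. Then
$$\hat G_Bm\le C,\qquad m(B)\le C,\qquad\|f\|_m^2\le C{\cal E}(f)\quad\forall f\in H^1_0(B),$$
where $C$ depends only on $L,T,B,B',c_0,C_0$.
\end{lemma}

\begin{proof}
Let $O\subset B'$ be a ball of radius $\varrho$. By \eqref{eqs}, $w_t+\hat G_Or$ is a nonnegative solution of $m\,\partial_tf=\hat Lf$ in $O$. Since $w_T=0$, the comparison principle gives $\hat G_Or\ge\hat P^O_{T-s}w_s$. Letting $s\to0$, we find
$$c_0\hat P^O_T1\le\hat G_Or\le C\varrho^2 .$$
Fix $\varrho$ so small that this gives $\hat P^O_T1\le\frac12$. Then $\hat P^O_{jT}1\le2^{-j}$, and so $\hat G_Om=\int_0^\infty\hat P^O_t1\,dt\le2T$.

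On $\frac34O\times\frac34O$, the Green function of $O$ has a positive lower bound and dominates a multiple of that of $B'$. The latter is bounded away from the diagonal. Hence $m(\frac12O)\le C$ and $\hat G_{B'}(m1_{\frac12O})\le C$. Covering $\overline B$ by finitely many balls $\frac12O$ proves the first two bounds.

The function $V=1+\hat G_Bm$ is bounded and satisfies $-\hat LV=m$. Testing with $f^2/V$ gives
$$\int\frac{f^2m}V\,d\lambda=\int\Big(2f\,a\nabla f\cdot\frac{\nabla V}V+f^2\beta\cdot\frac{\nabla V}V-f^2\frac{a\nabla V\cdot\nabla V}{V^2}\Big)d\lambda .$$
The inequalities of Young and Poincar\'e now give the third bound.
\end{proof}

\begin{lemma}\label{approx}
For every large $k$ there are $\delta_k\in(0,1/k]$, a function $0<n_k\le n$ on $B_k$, and a positive $m=m_k\in C(\overline{B_k})\cap C^\infty(B_k)$ such that, with $D=B_k$,
\begin{equation}\label{fix}
m\,(\delta_k+h_T)=n_k .
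\end{equation}
As $k\to\infty$, we have $n_k-n\to0$ and $H-g\to0$ in $L^\infty_{loc}(\R^d)$. Moreover, if $\zeta_R$ is the exit time of $X$ from $B_R$, then
\begin{equation}\label{tight}
\lim_{R\to\infty}\limsup_{k\to\infty}\PP(\zeta_R\le T)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $V=n/g$ is locally bounded and positive a.e. Let $g_k$ be the occupation density of $Y$, killed at rate $V$ and on leaving $D=B_k$. Thus $g_k=\hat G_D(\mu-Vg_k)$, and $g_k$ has a positive lower bound on compact subsets of $D$ once $\mu(D)>0$.

We have $\hat L(g_k-g)=V(g_k-g)$ in $D$. So $(g_k-g)^+$ is $\hat L$-subharmonic. It is dominated by the potential $\hat G_D\mu$, and therefore vanishes. Thus $g-g_k$ decreases to a function $e$ with $0\le e\le g$ and $\hat Le=Ve$. By (H4),
$$\int\chi_jVe\,d\lambda=\int eL\chi_j\,d\lambda\longrightarrow0,$$
so $e=0$. The functions $g-g_k$ are nonnegative and subharmonic, so they tend to $0$ locally uniformly. Hence $g_k/g\to1$ in $L^\infty_{loc}$.

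Fix $k$ and $\delta\in(0,1)$. Extend $g_k$ by zero. Let $\tilde n$ be $n$ times the mollification of $\max(\delta,g_k/g)$ at scale $\delta$, and consider the map
$$m\longmapsto\tilde n/(\delta+h_T).$$
Put $m_+=\max_{\overline D}\tilde n/\delta$. By \eqref{nash}, $h_T\le C$ whenever $m\le m_+$. So for some $m_->0$ the map preserves the set $\{m\in C(\overline D):m_-\le m\le m_+\}$. On this set the equation for $h$ is uniformly parabolic, so $h_T$ is bounded in a H\"older space on $\overline D$. The map is also continuous, because uniform convergence of $m$ implies convergence of the clocks $A$, and hence vague convergence of $mh_T$. Schauder's theorem gives a fixed point. It is smooth in $D$ by repeated use of the Schauder estimates.

Now let $\delta\to0$ with $k$ fixed. Since $r\le\tilde n$,
$$H\ge g_k-\hat G_D(\tilde n-Vg_k),$$
and the last term tends to $0$ uniformly. By Lemma \ref{pot}, $m$ stays bounded in $L^1_{loc}(D)$. The function $\tilde n-r=\delta m$ lies between $0$ and $n$, so it tends to $0$ in $L^p(D)$ for all finite $p$. Therefore $H-g_k\to0$ uniformly. Choose $\delta_k\le1/k$ with $|H-g_k|\le1/k$, and let $n_k=\tilde n$.

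Finally, if ${\rm supp}\,\chi_j\subset B_R$ and $R<k$, It\^o's formula at time $T\wedge\zeta_R$ gives
$$\PP(\zeta_R>T)\ge\int\chi_j\,d\mu-\int|L\chi_j|H\,d\lambda .$$
Together with (H4), this proves \eqref{tight}.
\end{proof}

In the next two lemmas $m=m_k$, the index $k$ is large, and the positive constants $c,C$ do not depend on $k$. It is enough to treat radii $R$ so large that $\PP(\zeta_R>T)\ge3/4$ for all large $k$. Lemma \ref{pot} applies on every fixed ball, and $r\le n$.

\begin{lemma}\label{low}
For every $R$ we have $h_T\ge c$, and hence $m\le C$, on $B_R$.
\end{lemma}

\begin{proof}
\emph{Step 1: the law does not concentrate.} We show that, for some $\eta>0$,
\begin{equation}\label{spread}
m(B_R\cap\{h_t\ge\eta\})\ge c\qquad(5T/8\le t\le T).
\end{equation}
Let $Z_s$ be the Girsanov density that removes the drift $\beta$ from $Y$ up to its exit from $B_R$. Choose $\kappa>0$ such that $(Z_se^{-\kappa s})^{d+1}$ is a supermartingale, and define measures $Q_t$ by
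$$Q_t(f)=\E\big[Z_{\Gamma_t}e^{-\kappa\Gamma_t}f(X_t);\ t<\zeta_R\big].$$
With $p=(d+1)/d$, H\"older's inequality gives
\begin{equation}\label{holder}
Q_t(f)\le\Big(\int_{B_R}f^p\,mh_t\,d\lambda\Big)^{1/p},\qquad f\ge0 .
\end{equation}
We also have $\E\,\Gamma_{T\wedge\zeta_R}\le\int_{B_R}H\,d\lambda\le C$. So, for suitable constants, the event
$$\Big\{\zeta_R>T,\ \ \Gamma_T\le C,\ \ \inf_{s\le C}Z_s\ge c\Big\}$$
has probability at least $1/4$. Hence $Q_t(B_R)\ge c$ for $t\le T$.

The measure $Q_t$ is the evolution of $\mu$ under $m^{-1}(L_0-\kappa)$ with Dirichlet conditions on $B_R$. This operator is self-adjoint in $L^2(m\,d\lambda)$. Write $Q_t=mv_t$. The function $U=\int_0^\infty v_s\,ds$ is the Green potential of $\mu$ for $\kappa-L_0$. It does not depend on $m$, and it belongs to $L^p(B_R)$. Self-adjointness and \eqref{holder} yield
$$2\int_{T/2}^\infty\|v_t\|_m^2\,dt=\int_0^\infty\!\!\int v_Tv_s\,m\,d\lambda\,ds=Q_T(U)\le\Big(\int_{B_R}U^pn\,d\lambda\Big)^{1/p}\le C .$$
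As $\|v_t\|_m$ decreases, $\|v_t\|_m\le C$ for $t\ge5T/8$. For $t\in[5T/8,T]$ we conclude that
$$c\le Q_t(B_R)\le(\eta\,m(B_R))^{1/p}+C\,m(B_R\cap\{h_t\ge\eta\})^{1/2}.$$
This proves \eqref{spread} for small $\eta$. In particular, $m(B_R)\ge c$.

\medskip
\emph{Step 2: $h$ is small only on sets of small $m$-measure.} On $B_{3R}$ let $\varphi=9R^2-|x|^2$. For every $f\in C^1(\overline{B_{3R}})$ there is a constant $f_0$ with
\begin{equation}\label{hardy}
\int_{B_{3R}}|f-f_0|^2dx\le C\int_{B_{3R}}\varphi^2|\nabla f|^2dx .
\end{equation}
To see this, put $v=f-f_0$. The identity $\int\nabla\cdot(x\varphi v^2)\,dx=0$ and Young's inequality give $\int v^2\le C\int\varphi^2(v^2+|\nabla v|^2)$. The part of $\int\varphi^2v^2$ near the boundary is absorbed on the left. On the remaining smaller ball, use Poincar\'e's inequality, with $f_0$ the mean of $f$ there.

Take $f=\log h_t$, and let $F(t)$ be its average with respect to $\varphi^2m\,d\lambda$. The total mass $M$ of this measure lies in $[c,C]$. By \eqref{eqs},
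\begin{align*}
MF'(t)&=\int\big(\varphi^2a\nabla f\cdot\nabla f-2\varphi\,a\nabla\varphi\cdot\nabla f-\varphi^2\beta\cdot\nabla f\big)d\lambda\\
&\ge c\int\varphi^2|\nabla f|^2d\lambda-C .
\end{align*}
On the other hand, \eqref{spread}, Lemma \ref{pot} and \eqref{hardy} give, for $t\in[5T/8,T]$,
$$c\big((\log\eta-F)^+\big)^2\le\|\varphi(f-F)\|_m^2\le\|\varphi(f-f_0)\|_m^2\le C\int\varphi^2|\nabla f|^2d\lambda .$$
So $F'\ge c((\log\eta-F)^+)^2-C$. This Riccati inequality forces $F\ge-C$ on $[3T/4,T]$, whatever the value of $F(5T/8)$. Since $\int(\log h_t)^+m\,d\lambda\le1$, we obtain
\begin{equation}\label{small}
m(B_{2R}\cap\{h_t<\delta\})\le\frac C{\log(1/\delta)}\qquad(3T/4\le t\le T,\ 0<\delta<1).
\end{equation}

\medskip
\emph{Step 3: a pointwise bound at certain points.} Write $\hat P_t=\hat P_t^{B_{2R}}$, and let $\tau$ be the exit time of $\hat Y$ from $B_{2R}$. For $v=\hat P_tf$ and $\dot v=\partial_tv$ we have
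$$\tfrac d{dt}\|v\|_m^2=-2{\cal E}(v),\qquad\tfrac d{dt}\|\dot v\|_m^2=-2{\cal E}(\dot v),$$
and $\|\dot v\|_m^2=\int\dot v\,\hat Lv\,d\lambda\le C{\cal E}(v)^{1/2}{\cal E}(\dot v)^{1/2}$. Hence
$$\tfrac d{dt}\big(t^2\|\dot v\|_m^2\big)\le C{\cal E}(v)-t^2{\cal E}(\dot v).$$
It follows that $\int_0^\infty({\cal E}(v)+t^2{\cal E}(\dot v))\,dt\le C\|f\|_m^2$, first for $f$ in the domain of the generator and then by density. Poincar\'e's inequality in $x$ and Sobolev's inequality in $t$ give, for each $\varepsilon>0$,
\begin{equation}\label{max}
\Big\|\sup_{\varepsilon/2\le t\le\varepsilon}|\hat P_tf|\Big\|_{L^2(\lambda)}\le C_\varepsilon\|f\|_m .
\end{equation}

For $y\in B_{3R/2}$ we have $\E_y\hat A_\tau=\hat G_{B_{2R}}m(y)\ge c\,m(B_R)\ge c$. The Markov property gives $\E_y\hat A_\tau^2\le2(\sup\hat G_{B_{2R}}m)^2\le C$. By the Paley--Zygmund inequality, there are $\varepsilon\in(0,T/8]$ and $c_1>0$, independent of $k$, such that
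$$\hat P_\varepsilon1(y)=\PP_y(\hat A_\tau>\varepsilon)\ge3c_1\qquad(y\in B_{3R/2}).$$

For $s>0$, call a point $y\in B_{3R/2}$ \emph{$s$-quick} if $\E_y\hat A_{s\wedge\tau}\le c_1\varepsilon/2$. We claim that there is $\eta(s)>0$, independent of $k$, such that
\begin{equation}\label{quick}
h_t(y)\ge\eta(s)\qquad\text{if $y$ is $s$-quick and }7T/8\le t\le T .
\end{equation}
Let $N=B_{2R}\cap\{h_{t-\varepsilon}<\delta\}$. On $\{s<\tau\}$ the variable $\hat Y_s$ has a density bounded by a constant $C_s$. The Markov property at time $s$ and \eqref{max} give
\begin{align*}
\hat P_\varepsilon1_N(y)&\le\PP_y(\hat A_{s\wedge\tau}>\varepsilon/2)+\E_y\Big[\sup_{\varepsilon/2\le t'\le\varepsilon}\hat P_{t'}1_N(\hat Y_s);\ s<\tau\Big]\\
&\le c_1+C_s\,m(N)^{1/2}.
\end{align*}
By \eqref{small}, this is at most $2c_1$ for some $\delta=\delta(s)$. Then $h_t(y)\ge\hat P_\varepsilon h_{t-\varepsilon}(y)\ge c_1\delta(s)$, which proves \eqref{quick}.

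\medskip
\emph{Step 4: all points.} Let $x\in B_R$. Choose $s_0>0$, independent of $x$, such that $\hat Y$ started at $x$ leaves $B_{3R/2}$ by time $s_0$ with probability at most $1/8$. Define
$$\eta_j=\eta(s_j/2),\qquad s_{j+1}=\min\Big(\frac{s_j}2,\ \frac{T\eta_j}{32\sup_{B_{2R}}n}\Big).$$
These numbers depend neither on $k$ nor on $x$. Since $\E_x\hat A_\tau\le C$, for every integer $J$ there is $j<J$ with
$$\E_x\big[\hat A_{s_j\wedge\tau}-\hat A_{s_{j+1}\wedge\tau}\big]\le C/J .$$
Fix $J$ with $C/J\le c_1\varepsilon/16$, take such a $j$, and put $s=s_{j+1}$. By the Markov property and Chebyshev's inequality, the event
$$\Omega_0=\{s<\tau,\ \hat Y_s\text{ is $(s_j/2)$-quick}\}$$
has probability at least $3/4$.

Next we show that the clock cannot have advanced much by time $s$. Consider the nonnegative process
$$V_{s'}=w_{T-\min(\hat A_{s'},\,T/8)}(\hat Y_{s'}),\qquad s'\le\tau .$$
It starts at $w_T(x)=0$. By \eqref{eqs}, its drift equals $r$ while $\hat A<T/8$, and equals $r-mh_{7T/8}\le r$ afterwards. Therefore
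$$\E_xV_{s\wedge\tau}\le s\sup_{B_{2R}}n\le T\eta_j/32 .$$
On $\Omega_0\cap\{\hat A_s>T/8\}$ we have $V_s\ge T\eta_j/8$ by \eqref{quick}. This event thus has probability at most $1/4$, and so
$$\PP_x(\Omega_0\cap\{\hat A_s\le T/8\})\ge1/2 .$$

Finally, $h_{T-\hat A_{s'}}(\hat Y_{s'})$, stopped at $\tau$ and when $\hat A$ reaches $T/8$, is a nonnegative martingale. Using \eqref{quick} once more, we get $h_T(x)\ge\frac12\min_{j<J}\eta_j$. The bound on $m$ follows from \eqref{fix}.
\end{proof}

\begin{lemma}\label{up}
For every $R$ we have $h\le C$ on $[3T/4,T]\times B_R$, and hence $m\ge c$ on $B_R$.
\end{lemma}

\begin{proof}
\emph{Step 1: uniform integrability.} For $4R<R'<k$, let $h',r',H'$ be defined like $h,r,H$, with killing outside $B_{R'}$. Put $e=\PP(\zeta_{R'}\le T)$. In $B_{R'}$ we have $H-H'\ge0$ and $\hat L(H-H')=r-r'\in[0,n]$. Moreover,
$$\int_{B_{R'}}(r-r')\,d\lambda\le e,\qquad\int_{B_R}(H-H')\,m\,d\lambda\le Te .$$
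Since $m(B_R)\ge c$, we get $\inf_{B_R}(H-H')\le Ce$. Let $\alpha=1/(d+1)$. Harnack's inequality with right-hand side in $L^{d+1}(B_{3R})$ gives
\begin{equation}\label{far}
\sup_{B_{2R}}(H-H')\le Ce^\alpha,
\end{equation}
with $C$ independent of $R'$.

By Lemma \ref{low} on $B_{R'}$ and by \eqref{nash}, $h'$ is bounded for $t\ge T/2$, uniformly in $k$. Together with \eqref{tight} and \eqref{far}, this shows that for every $\varepsilon_0>0$ there is $\Lambda\ge1$ such that, for all large $k$,
\begin{equation}\label{ui}
\int_{T/2}^T\int_{B_{2R}}(h-\Lambda)^+\,d\lambda\,dt\le\varepsilon_0 .
\end{equation}

\medskip
\emph{Step 2: iteration.} We show that \eqref{ui} implies $h\le2\Lambda$ on $[3T/4,T]\times B_R$, provided $\varepsilon_0$ is below a threshold that does not depend on $\Lambda$. We use only the equation for $h$ and the bounds
\begin{equation}\label{twos}
\frac c{1+h_T}\le m\le C\qquad\text{in }B_{2R},
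\end{equation}
which follow from \eqref{fix} and Lemma \ref{low}. Set
$$O_j=B_{R(1+2^{-j})},\qquad t_j=\tfrac T4(3-2^{-j}),\qquad{\cal Q}_j=(t_j,T]\times O_j,$$
$$\Lambda_j=\Lambda(2-2^{-j}),\qquad I_j=\iint_{{\cal Q}_j}(h-\Lambda_j)^+d\lambda\,dt .$$
Below, $C_j$ stands for quantities bounded by $C^{j+1}$, with $C$ independent of $\Lambda$.

Let $f=(h-\Lambda_j)/(\Lambda_{j+1}-\Lambda_j)$. Let $\Psi$ vanish on $(-\infty,0]$ and satisfy $\Psi'(z)=1-(1+z)^{-\alpha}$ for $z>0$. Then $\Psi$ is convex, $\Psi(z)\le z^+$, and $\Psi(z)\ge cz$ for $z\ge1$. For $\chi\ge0$ vanishing near the parabolic boundary of ${\cal Q}_j$, and $t\in(t_j,T]$,
\begin{multline}\label{energy}
\int m\Psi(f)\chi\,d\lambda\,\Big|_t+\int_{t_j}^t\!\!\int\chi\Psi''(f)\,a\nabla f\cdot\nabla f\,d\lambda\,dt'\\
=\int_{t_j}^t\!\!\int\Psi(f)(m\,\partial_t\chi+L\chi)\,d\lambda\,dt' .
\end{multline}
For a standard cut-off equal to $1$ on ${\cal Q}_{j+1}$, the right-hand side is at most $C_jI_j/\Lambda$.

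Let $N=O_{j+1}\cap\{h_T>\Lambda_{j+1}\}$. On $N$ we have $f_T\ge1$ and $1+h_T\le3\Lambda f_T$, so \eqref{twos} gives $m\Psi(f_T)\ge c/\Lambda$. On $O_{j+1}\setminus N$ it gives $m\ge c/\Lambda$. Hence \eqref{energy} implies
\begin{equation}\label{level}
\lambda(N)+\sup_{t_{j+1}<t\le T}\int_{O_{j+1}\setminus N}f1_{\{f\ge1\}}\,d\lambda\le C_jI_j .
\end{equation}

We first estimate $f$ outside $N$. Let $v=\big((f^+)^{(1-\alpha)/2}-2^{-(1-\alpha)/2}\big)^+$. Then $v^2\le2f^+$ and $|\nabla v|^2\le C\Psi''(f)|\nabla f|^2$. By \eqref{energy} and Sobolev's inequality,
$$\int_{t_{j+1}}^T\|v\|^2_{L^{2/(1-\alpha)}(O_{j+1})}\,dt\le C_jI_j/\Lambda .$$
On $\{f\ge1\}$ we have $f\le Cv^2f^\alpha$. H\"older's inequality in $x$ and \eqref{level} therefore give
\begin{equation}\label{off}
\int_{t_{j+1}}^T\int_{O_{j+1}\setminus N}f1_{\{f\ge1\}}\,d\lambda\,dt\le C_jI_j^{1+\alpha}/\Lambda .
\end{equation}

To estimate $f$ on $N$, let $\psi=G_{B_{2R}}1_N\ge0$. The $W^{2,d+1}$ estimate gives $\|\psi\|_{C^1}\le C\lambda(N)^\alpha$. Apply \eqref{energy} at $t=T$ with $\chi=\chi'\psi$, where $\chi'$ is a cut-off in ${\cal Q}_{j+1}$ equal to $1$ on ${\cal Q}_{j+2}$. The left-hand side is nonnegative, and
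$$m\,\partial_t\chi+L\chi\le-\chi'1_N+C_j\lambda(N)^\alpha .$$
Hence
\begin{equation}\label{on}
\int_{t_{j+2}}^T\int_{O_{j+2}\cap N}\Psi(f)\,d\lambda\,dt\le C_j\lambda(N)^\alpha I_j/\Lambda\le C_jI_j^{1+\alpha}/\Lambda .
\end{equation}

Since $(h-\Lambda_{j+2})^+\le\Lambda f1_{\{f\ge1\}}$, the estimates \eqref{off} and \eqref{on} yield
$$I_{j+2}\le C^{j+1}I_j^{1+\alpha}.$$
So $I_{2j}\to0$ if $I_0$ is below a threshold depending only on $C$ and $\alpha$. In view of \eqref{ui}, this bounds $h$. The bound on $m$ follows from \eqref{twos}.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}. For every $T>0$ there is $\theta\in{\cal U}$ which solves $(P)$ and satisfies $\gamma^\theta=\gamma$.
\end{theorem}

\begin{proof}
We now display the index $k$. By Lemmas \ref{low} and \ref{up}, the equations $\partial_th^k=m_k^{-1}\hat Lh^k$ are uniformly parabolic on each ball, and their solutions are locally bounded for $t\in[3T/4,T]$. The Krylov--Safonov estimate gives a subsequence along which $h^k\to h$ locally uniformly in $(3T/4,T]\times\R^d$, with $h$ locally H\"older continuous and $h_T>0$. By \eqref{fix}, $m_k\to m:=n/h_T$ locally uniformly.

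By the interior $W^{2,1}_p$ estimates, $h$ is a strong solution of $m\,\partial_th=\hat Lh$. If $m\in C^{j+\epsilon}_{loc}$, then Schauder's estimates show that $h_T$, and with it $m$, belongs to $C^{j+2+\epsilon}_{loc}$. Hence $\theta=1/m\in{\cal U}$.

Let $A$ be the clock of $Y$ defined by $m$, let $\Gamma$ be its inverse, and let $\tau_R$ be the exit time of $Y$ from $B_R$. The process $X=Y_\Gamma$ solves \eqref{SDE} up to its explosion time $\zeta=\lim_RA_{\tau_R}$. Almost surely $A^k_{\tau_R}\to A_{\tau_R}<\zeta$. Therefore
$$\PP(\zeta\le T)\le\PP(A_{\tau_R}<T)\le\liminf_k\PP(A^k_{\tau_R}\le T),$$
and \eqref{tight} shows that $\zeta>T$ a.s. It follows that, almost surely, $X^k$ is alive at time $T$ for large $k$, $\Gamma^k_T\to\Gamma_T$ and $X^k_T\to X_T$. The law of $X^k_T$ is $n_k-\delta_km_k$, which converges to $n$ locally uniformly. So $X_T$ has law $\nu$.

Finally, let $0\le f\in C_c(B_R)$. By \eqref{far},
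$$0\le\int fH^k\,d\lambda-\E\int_0^{\Gamma^k_T\wedge\tau_{R'}}f(Y_s)\,ds\le C\,\PP(A^k_{\tau_{R'}}\le T)^\alpha .$$
Let $k\to\infty$, using $\E\tau_{R'}<\infty$, and then let $R'\to\infty$. We obtain
$$\int f\gamma\,dx=\E\int_0^{\Gamma_T}f(Y_s)\,ds=\E\int_0^Tf(X_t)\theta(X_t)\,dt.\qedhere$$
\end{proof}

\section{The reachable laws}

We now let the control act on the diffusion coefficient only:
\begin{equation}\label{mart}
dX_t=\sigma(X_t)\,dW_t,\qquad X_0\sim\mu .
\end{equation}
We use Strassen's theorem \cite{St} in the following form. Suppose that two finite, compactly supported measures satisfy $\int f\,d\mu_1\le\int f\,d\mu_2$ for all convex $f$. Then they are the marginals of a measure $\Pi(dx,dy)$ under which the conditional mean of $y$ given $x$ is $x$.

\begin{theorem}\label{convex}
Let the probability measure $\mu$ be the sum of a nonnegative $C_c^\infty$ density and finitely many atoms; either part may be absent. Let $\nu$ be a smooth, strictly positive probability density with a finite first moment. For every $T>0$ the following are equivalent.
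\begin{itemize}
\item[\rm(i)] $\int f\,d\mu<\int f\nu\,dx$ for every convex $f:\R^d\to\R$ that is not affine.
\item[\rm(ii)] There is a smooth field $\sigma$ of symmetric positive definite matrices such that the solution of \eqref{mart} is a martingale on $[0,T]$ and $X_T$ has law $\nu$.
\end{itemize}
In particular, {\rm(ii)} holds when $\mu$ is the Dirac mass at the mean of $\nu$.
\end{theorem}

\begin{proof}
Assume (ii), and let $f$ be convex and not affine, with a Borel subgradient $\nabla f$. Then
$$\int f\nu\,dx-\int f\,d\mu=\E\big[f(X_T)-f(X_0)-\nabla f(X_0)\cdot(X_T-X_0)\big].$$
This is strictly positive, because the law of $X_T$ given $X_0$ has full support.

Assume (i). Testing with $\pm x_i+\epsilon|x|$ and letting $\epsilon\to0$ shows that $\mu$ and $\nu$ have the same mean. We shall construct a positive definite field $M$ such that $\partial_{ij}M_{ij}=\nu-\mu$ and $M/\tr M$ is smooth.

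Fix a radial probability density $\eta\in C_c^\infty(B_1)$ and put $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$. Let $\Phi$ be the fundamental solution of $-\Delta$, and let $k_\varepsilon=\Phi-\Phi*\eta_\varepsilon$. Then $k_\varepsilon\ge0$ is supported in $B_\varepsilon$, $\Delta k_\varepsilon=\eta_\varepsilon-\delta_0$ and $\int k_\varepsilon=O(\varepsilon^2)$. Let $\mu_\varepsilon$ be obtained from $\mu$ by replacing each atom $p_l\delta_{x_l}$ with $p_l\eta_\varepsilon(\cdot-x_l)$. Define
$$(\ell f)(y)=\int\big(f(x)+\nabla f(x)\cdot(y-x)\big)\eta(x)\,dx .$$
This is a projection onto the affine functions, and $\ell f\le f$ for convex $f$. After an integration by parts, the coefficients of $\ell f$ are integrals of $f$ against $C_c^\infty$ functions.

\medskip
\emph{Step 1: truncation.} Let $\psi_j\in C_c^\infty(\R^d;[0,1])$ equal $1$ on $B_j$. We claim that for some $j$, with $\psi=\psi_j$ and $\varepsilon=1/j$,
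\begin{equation}\label{trunc}
\int(f-\ell f)(\psi\nu-\mu_\varepsilon)\,dx\ge0\qquad\text{for all convex }f .
\end{equation}
Otherwise there are convex $f_j\ge0$ with $\ell f_j=0$ and $\int f_j\psi_j\nu<\int f_j\mu_{1/j}=1$. They are bounded in $L^1_{loc}$, so a subsequence converges locally uniformly to a convex $f\ge0$. This limit satisfies $\ell f=0$ and $\int f\nu\le1=\int f\,d\mu$. It is therefore not affine, and this contradicts (i).

\medskip
\emph{Step 2: the compact part.} The left-hand side of \eqref{trunc} equals $\int fg_0\,dx$ for some $g_0\in C_c^\infty$. Let $\Pi$ be given by Strassen's theorem for $g_0^-$ and $g_0^+$, and define the matrix-valued measure
\begin{equation}\label{taylor}
M_0=\iint\int_0^1(1-t)\,(y-x)\otimes(y-x)\,\delta_{x+t(y-x)}\,dt\,\Pi(dx,dy).
\end{equation}
It is positive semidefinite and compactly supported. Taylor's formula gives $\partial_{ij}(M_0)_{ij}=g_0$. For $\varrho\in(0,1)$, the field
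$$M_1=\eta_\varrho*M_0-(k_\varrho*g_0)I$$
is smooth and supported in a fixed ball. It satisfies $M_1\ge-C\varrho^2I$ and $\partial_{ij}(M_1)_{ij}=g_0$.

\medskip
\emph{Step 3: the tail.} Let $\nu_2=(1-\psi)\nu$. Define $M_2$ by \eqref{taylor}, with $\eta(x)\nu_2(y)\,dx\,dy$ in place of $\Pi$. Then $\int M_2:D^2f=\int(f-\ell f)\nu_2$ for $f\in C_c^\infty$. The density of $M_2$ at $z$ is the integral over $t\in(0,1)$ of
\begin{multline*}
(1-t)^{-d-1}\int(y-z)\otimes(y-z)\,\eta\Big(\frac{z-ty}{1-t}\Big)\nu_2(y)\,dy\\
=(1-t)\,t^{-d-2}\int(z-x)\otimes(z-x)\,\eta(x)\,\nu_2\Big(x+\frac{z-x}t\Big)dx .
\end{multline*}
For $t\ge\frac12$, the second expression can be differentiated in $z$ under the integral sign. For $t\le\frac12$ we use the first. Its integrand vanishes unless $t|y|\le1+|z|$, so the first moment of $\nu$ justifies differentiation under the integrals in $t$ and $y$. Thus $M_2$ is smooth.

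The second expression, for small $t$, shows that $M_2(z)$ is positive definite for every $z$. Moreover, by dominated convergence,
$$\int_{B_R}\tr M_2\le\iint|y-x|\min(|y-x|,2R)\,\eta(x)\nu_2(y)\,dx\,dy=o(R).$$
Choose $\varrho$ so small that $M_3=M_1+M_2$ is positive definite everywhere. The masses and means of $\nu$ and $\mu_\varepsilon$ agree, so $\partial_{ij}(M_3)_{ij}=\nu-\mu_\varepsilon$. Hence
$$M=M_3+\sum_lp_lk_\varepsilon(\cdot-x_l)I\qquad\text{satisfies}\qquad\partial_{ij}M_{ij}=\nu-\mu .$$

\medskip
\emph{Step 4: the atoms.} We modify $M$ so that it is a multiple of $I$ near each atom. For $d=1$ there is nothing to do. Let $d\ge2$ and consider an atom, say at $0$.

Choose a smooth $s$ near $0$ with $\Delta s=\partial_{ij}(M_3)_{ij}$, and put $N^0=M_3-sI$. Two applications of Poincar\'e's lemma give first $\partial_jN^0_{ij}=\partial_jS_{ij}$, with $S$ antisymmetric, and then $N^0_{ij}-S_{ij}=\partial_lF_{ijl}$, with $F$ antisymmetric in $j,l$. We may assume $F(0)=0$.

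Take $\chi\in C_c^\infty(B_1)$ equal to $1$ near $0$, and let $N$ be the symmetric part of $\partial_l(\chi(x/\delta)F_{ijl})$. Then $\partial_{ij}N_{ij}=0$ and $N=N^0$ near $0$. Also, $N$ is supported in $B_\delta$ and is bounded independently of $\delta$. Since $k_\varepsilon(x)\to+\infty$ as $x\to0$, we have $M-N\ge I$ on $B_\delta$ for small $\delta$. We replace $M$ by $M-N$, which is a multiple of $I$ near $0$.

\medskip
\emph{Step 5: conclusion.} Put $\gamma=\tr M$, $q=2M/\gamma$ and $b=0$. Then (H1)--(H3) hold. Since $q$ is bounded and $\int_{B_R}\gamma=o(R)$, so does (H4). Let $\theta$ be given by Theorem \ref{main}, and let $\sigma=(\theta q)^{1/2}$. Then $X_T$ has law $\nu$. If $\zeta_R$ is the exit time from $B_R$, then for large $R$
$$R^2\,\PP(\zeta_R\le T)\le\E|X_{T\wedge\zeta_R}|^2\le\E|X_0|^2+2\int_{B_R}\gamma=o(R).$$
Hence $X_{T\wedge\zeta_R}\to X_T$ in $L^1$, and $X$ is a martingale. The last assertion of the theorem follows from the strict form of Jensen's inequality.
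\end{proof}

For the scalar coefficients considered in \cite[Section 3]{AD1}, the initial law can be arbitrary and no moment is needed.

\begin{theorem}\label{scalar}
Let $d\ge3$, $T>0$, and let $\mu,\nu$ satisfy {\rm(H2)}. There is a scalar $\sigma\in{\cal U}$ such that the solution of \eqref{mart} does not explode on $[0,T]$ and has law $\nu$ at time $T$, if and only if
$$\int\frac{\mu(dy)}{|x-y|^{d-2}}>\int\frac{\nu(y)\,dy}{|x-y|^{d-2}}\qquad\text{for every }x\in\R^d .$$
\end{theorem}

\begin{proof}
Let $\gamma=\Phi*\mu-\Phi*\nu$. It is the sum of a superharmonic function and a smooth one. So it is lower semicontinuous, and at every point it is the limit of its averages over small balls.

If $\gamma>0$ everywhere, then (H3) holds with $L=\Delta$. The function $F=\Phi*1_{B_2}$ is bounded and continuous, so
$$j^{-2}\int_{B_{2j}}\gamma\,dx=\int F(y/j)\,(\mu-\nu)(dy)\longrightarrow0 .$$
This gives (H4), and we take $\sigma=\sqrt{2\theta}$.

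Conversely, suppose that $\sigma$ exists, and put $\theta=\sigma^2/2$. It\^o's formula for the bounded function $\Phi*f$, with $0\le f\in C_c^\infty$, shows that $\gamma=\gamma^\theta$ a.e. The latter has a positive lower bound on each ball. Hence $\gamma>0$ everywhere.
\end{proof}

\section{Mathematical Finance application}

Consider $d$ forward prices with values in $\R$, and a smooth positive joint risk-neutral density for them at maturity $T$. By Theorem \ref{convex}, this density is produced exactly by a smooth, nondegenerate, time-homogeneous local volatility model started from today's forwards. This solves, for such densities and any number of assets, the calibration problem that motivated \cite{EHJT}.

The equality $\gamma^\theta=\gamma$ gives more. It allows a time-dependent model to be replaced by a time-homogeneous one without changing its terminal law or its expected accumulated drift and covariance.

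\begin{theorem}\label{mimic}
Let $\tilde b,\tilde q\in C_b^\infty([0,T]\times\R^d)$, with $\tilde q$ symmetric and uniformly positive definite. Let
$$d\tilde X_t=\tilde b(t,\tilde X_t)\,dt+\tilde q^{1/2}(t,\tilde X_t)\,dW_t,$$
where $\tilde X_0$ has a smooth density. There are smooth time-independent coefficients $\bar b$ and $\bar q>0$ such that the corresponding diffusion $X$, with the same initial law, does not explode on $[0,T]$ and has the following properties.
\begin{itemize}
\item[\rm(i)] $X_T$ and $\tilde X_T$ have the same law.
\item[\rm(ii)] For every bounded Borel function $f$,
$$\E\int_0^Tf(X_t)\,(\bar b,\bar q)(X_t)\,dt=\E\int_0^Tf(\tilde X_t)\,(\tilde b,\tilde q)(t,\tilde X_t)\,dt .$$
\item[\rm(iii)] For every $x$, the pair $(\bar b,\bar q)(x)$ lies in the convex cone generated by $\{(\tilde b,\tilde q)(t,x):0\le t\le T\}$.
\item[\rm(iv)] If $G(x,b,q)\ge0$ is a Borel function, convex and positively homogeneous of degree one in $(b,q)$, then
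$$\E\int_0^TG\big(X_t,(\bar b,\bar q)(X_t)\big)\,dt\le\E\int_0^TG\big(\tilde X_t,(\tilde b,\tilde q)(t,\tilde X_t)\big)\,dt .$$
\end{itemize}
\end{theorem}

\begin{proof}
The density $\rho$ of $\tilde X$ is smooth on $[0,T]\times\R^d$ and positive for $t>0$. Put
$$\gamma=\int_0^T\rho\,dt,\qquad(b,q)=\frac1\gamma\int_0^T(\tilde b,\tilde q)\,\rho\,dt .$$
Integrating the Fokker--Planck equation in time gives $L^*\gamma=\rho(T)-\rho(0)$. The coefficients $b,q$ are smooth and bounded, $q$ is positive definite, and $\int\gamma=T$. So (H1)--(H4) hold.

Let $\theta$ be given by Theorem \ref{main} and set $(\bar b,\bar q)=\theta\,(b,q)$. Properties (i)--(iii) follow at once. By homogeneity, the left-hand side in (iv) equals $\int G(x,b,q)\gamma\,dx$, and Jensen's inequality completes the proof.
\end{proof}

Suppose that $\tilde X$ is a vector of log-prices, so that $\tilde b_i=-\tilde q_{ii}/2$ for each $i$ (no summation), and that the initial prices are integrable. By (iii), the same relation holds for $(\bar b,\bar q)$. The new prices are therefore positive local martingales, and (i) shows that they are martingales. The two models give the same value to every European claim on the $d$ assets with maturity $T$. By (ii), they also agree on variance and covariance swaps over $[0,T]$ with bounded price-dependent weights.

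For portfolio selection, suppose that at each state the feasible pairs (drift, covariance) form a convex cone. Then every feasible feedback covered by Theorem \ref{mimic} can be replaced by a feasible time-independent one with the same terminal law. Any criterion of that law, including mean-variance, keeps its value.

\section{Final comments and further directions}

In \cite{AD1} the control $u$ enters through a convolution $K*u$. Theorem \ref{main} has the following consequence for such an action.

\medskip
{\it Assume {\rm(H1)--(H4)}, and let $K\in L^1(\R^d)$ be nonzero. There are $u_j\in C_c^\infty(\R^d)$ such that, for the controls $\theta_j=\exp(K*u_j)$, the probability of explosion on $[0,T]$ tends to $0$ and the law at time $T$ converges weakly to $\nu$.}

\medskip
Indeed, suppose that a signed measure on $\overline{B_R}$ annihilates all the functions $K*u$. Its Fourier transform is entire and vanishes on a nonempty open set, so the measure is zero. By the Hahn--Banach theorem, we can choose $u_j$ with $K*u_j\to\log\theta$ locally uniformly, where $\theta$ solves $(P)$. The clocks then converge as in the proof of Theorem \ref{main}. Thus the choice of kernel is no obstruction to approximate controllability.

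\medskip
Our results concern unconstrained controls. The functions $u_j$ need not satisfy the bounds $0\le u\le M_0$ of \cite{AD1}, and we do not claim that $\theta$ or $1/\theta$ is bounded on $\R^d$. Some condition on the tails is needed for global bounds, since bounded coefficients and a compactly supported initial law can only produce sub-Gaussian targets. It would be useful to find the sharp condition. We have not addressed the uniqueness of $\theta$.

The restriction on $\mu$ in Theorem \ref{convex} comes from the linear step, that is, from the construction of a smooth field $M/\tr M$. Theorem \ref{main} itself accepts every initial law. A version of it for measurable $b$ and $q$ would be the natural route to singular initial laws in Theorem \ref{convex} and to general It\^o processes in Theorem \ref{mimic}.

\end{document}
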